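# A Short Proof of the Stability Theorems for Quasivariational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Khanh and Quy showed that the solution map of a parametric quasivariational inclusion inherits several kinds of semicontinuity from its feasible-point map, under semicontinuity, compactness and inclusion assumptions on the data. We derive their six theorems on this problem from one elementary lemma about open rectangles. The sixth also needs convexity assumptions, and its generalized convexity must be understood jointly in two variables, as in the original proof. The same lemma and one minimization give their seventh theorem without Ekeland's variational principle. That theorem concerns a scalar equilibrium problem on a compact metric space, under a triangle inequality and semicontinuity and density assumptions.

**Keywords** Semicontinuity · Solution maps · Quasivariational inclusions · Tube lemma · Equilibrium problems

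**Mathematics Subject Classifications (2010)** 90C31 · 49J53

## 1 Introduction

The purpose of this note is to give one short proof of the stability theorems of Anh, Khanh and Quy [1]. That paper does not single out a main theorem, so we prove all seven, with the same numbering.

Let $X$ and $\Lambda$ be topological spaces, and fix $\bar\lambda\in\Lambda$. We write $\mathcal N(x)$ for the family of open neighborhoods of $x$. "Near" a point means throughout some neighborhood of it. A property holds *in* a set if it holds at each point of that set.

A map $G:\Lambda\to2^X$ is *upper semicontinuous* (usc) at $\bar\lambda$ if each open set containing $G(\bar\lambda)$ contains $G(\lambda)$ for $\lambda$ near $\bar\lambda$. It is *lower semicontinuous* (lsc) at $\bar\lambda$ if each open set meeting $G(\bar\lambda)$ meets $G(\lambda)$ for $\lambda$ near $\bar\lambda$. The semi-limits at $\bar\lambda$ that we need from [1] are

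$$
\begin{aligned}
\operatorname{limsup}G&=\{x:\ \forall V\in\mathcal N(x),\ \forall N\in\mathcal N(\bar\lambda),\ \exists\lambda\in N,\ V\cap G(\lambda)\ne\emptyset\},\\
\operatorname{limsup}^*G&=\{x:\ \forall N\in\mathcal N(\bar\lambda),\ \exists\lambda\in N,\ x\in G(\lambda)\},\\
\operatorname{limsupo}G&=\{x:\ \exists V\in\mathcal N(x),\ \forall N\in\mathcal N(\bar\lambda),\ \exists\lambda\in N,\ V\subset G(\lambda)\},\\
\operatorname{liminf}^*G&=\{x:\ x\in G(\lambda)\text{ for }\lambda\text{ near }\bar\lambda\},\\
\operatorname{liminfo}G&=\{x:\ \exists V\in\mathcal N(x),\ V\subset G(\lambda)\text{ for }\lambda\text{ near }\bar\lambda\}.
\end{aligned}
$$

The map $G$ is *outer semicontinuous* (equivalently, *closed*), *star-outer semicontinuous* or *outer open* at $\bar\lambda$ if $G(\bar\lambda)$ contains the first, second or third set, respectively. It is *star-inner semicontinuous* or *inner open* at $\bar\lambda$ if $G(\bar\lambda)$ lies in the fourth or fifth set, respectively.

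Let $Z$ be a topological vector space. A set-valued map $H$ into $Z$ has

- the *0-inclusion property* at $p$ if $0\notin H(p)$ implies $0\notin H(q)$ for $q$ near $p$;
- the *0-inclusion complement property* at $p$ if $0\in H(p)$ implies $0\in H(q)$ for $q$ near $p$.

In [1], these two properties and the three upper limits are defined by nets. The formulations agree, because the closure of a set consists of the limits of nets in that set.

Given $K_1,K_2:X\times\Lambda\to2^X$ and $F:X\times X\times\Lambda\to2^Z$, the problem is

$$(\mathrm{QVIP}_\lambda):\quad\text{find }x\in K_1(x,\lambda)\text{ with }0\in F(x,y,\lambda)\text{ for all }y\in K_2(x,\lambda).$$

Its solution set is $S(\lambda)$, and its feasible set is $E(\lambda)=\{x:x\in K_1(x,\lambda)\}$. Thus $S(\lambda)\subset E(\lambda)$.

Results of this kind were obtained for quasiequilibrium problems in [2, 3] and for variational relation problems by Khanh and Luc [4]. The last paper is the closest predecessor of [1]. It introduced the open limits and, as we recall it, already treats feasibility separately from the condition on $y$. We use that separation too.

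Our tool, Lemma 1, is classical. It is the indicator-function case of Berge's two semicontinuity theorems for marginal functions [5, Section VI.3]. A global form of its second part is Lemma 4.2 of Escardó [6], who develops Nachbin's use of such statements to shorten compactness proofs. We prove the lemma in full.

The simplification is as follows. In [1], each theorem has its own argument with nets or sequences. Theorem 4 there also uses a duality between semi-limits, and Theorem 7 relies on Ekeland-type theorems from [7, 8]. Here a single finite-subcover argument replaces every extraction of a subnet or subsequence, and neither the duality nor Ekeland's principle is needed. The original proofs of Theorems 1 and 2 are already short, so for those two the gain is only that they become one argument. The segment step in Theorem 6 is taken from [1].

Section 2 contains the lemma and a local description of $S$. Sections 3 and 4 read off the upper and lower semicontinuity properties, and Section 5 treats the scalar problem.

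## 2 About the Local Behavior of Solution Maps

**Lemma 1** *Let $P,Y$ be topological spaces, $K:P\to2^Y$, $\bar p\in P$ and $A\subset P\times Y$.*

(i) *If $K$ is lsc at $\bar p$ and $\{\bar p\}\times K(\bar p)$ meets $\operatorname{int}A$, then $\{p\}\times K(p)$ meets $A$ for $p$ near $\bar p$.*

(ii) *If $K$ is usc at $\bar p$, $K(\bar p)$ is compact and $\{\bar p\}\times K(\bar p)\subset\operatorname{int}A$, then $\{p\}\times K(p)\subset A$ for $p$ near $\bar p$.*

*Proof* (i) Take an open rectangle $N\times V\subset A$ meeting $\{\bar p\}\times K(\bar p)$. For $p$ near $\bar p$, we have $p\in N$ and $K(p)\cap V\neq\emptyset$.

(ii) Cover $\{\bar p\}\times K(\bar p)$ by finitely many open rectangles $N_i\times V_i\subset A$ with $\bar p\in N_i$. For $p$ near $\bar p$, we have $p\in\bigcap_iN_i$ and $K(p)\subset\bigcup_iV_i$. □

The lemma shows that $S$ is locally empty around a feasible non-solution, and locally equal to $E$ around a solution.

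**Proposition 1** *Let $x\in E(\bar\lambda)$ and $C=\{x\}\times K_2(x,\bar\lambda)\times\{\bar\lambda\}$.*

(i) *Suppose $x\notin S(\bar\lambda)$, $K_2$ is lsc at $(x,\bar\lambda)$, and $F$ has the 0-inclusion property in $C$. Then, for some $V\in\mathcal N(x)$,*
$$S(\lambda)\cap V=\emptyset\quad\text{for }\lambda\text{ near }\bar\lambda.\tag{1}$$

(ii) *Suppose $x\in S(\bar\lambda)$, $K_2$ is usc and compact-valued at $(x,\bar\lambda)$, and $F$ has the 0-inclusion complement property in $C$. Then, for some $V\in\mathcal N(x)$,*
$$S(\lambda)\cap V=E(\lambda)\cap V\quad\text{for }\lambda\text{ near }\bar\lambda.\tag{2}$$

(iii) *If the assumptions on $K_2$ and $F$ in* (i) *or* (ii) *are imposed only on $K_2(x,\cdot)$ and $F(x,\cdot,\cdot)$, then the corresponding formula holds with $V=\{x\}$.*

*Proof* Use Lemma 1 with $P=X\times\Lambda$, $\bar p=(x,\bar\lambda)$ and $K=K_2$.

For (i), let $A=\{((u,\lambda),y):0\notin F(u,y,\lambda)\}$. Since $x$ is a feasible non-solution, $\{\bar p\}\times K_2(\bar p)$ meets $A$. By the inclusion property it meets $\operatorname{int}A$, and Lemma 1(i) gives (1).

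For (ii), let $A=\{((u,\lambda),y):0\in F(u,y,\lambda)\}$. Since $x$ is a solution, $\{\bar p\}\times K_2(\bar p)$ lies in $A$. By the complement property it lies in $\operatorname{int}A$, and Lemma 1(ii) gives (2).

For (iii), take $P=\{x\}\times\Lambda$ instead. □

## 3 Upper Semicontinuity of the Solution Map

From now on, $D=K_2(E(\bar\lambda),\bar\lambda)$ denotes the union of the sets $K_2(x,\bar\lambda)$ over $x\in E(\bar\lambda)$.

**Theorem 1** *Suppose that, for every $x\in E(\bar\lambda)$,*

(i) *$K_2(x,\cdot)$ is lsc at $\bar\lambda$;*

(ii) *$F(x,\cdot,\cdot)$ has the 0-inclusion property in $D\times\{\bar\lambda\}$.*

*Then outer openness and star-outer semicontinuity at $\bar\lambda$ each pass from $E$ to $S$.*

**Theorem 2** *Suppose that*

(i) *$K_2$ is lsc in $E(\bar\lambda)\times\{\bar\lambda\}$;*

(ii) *$F$ has the 0-inclusion property in $E(\bar\lambda)\times D\times\{\bar\lambda\}$.*

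*Then outer semicontinuity at $\bar\lambda$ passes from $E$ to $S$.*

*Proof of Theorems 1 and 2* The upper limit of $S$ in question lies in that of $E$, and hence in $E(\bar\lambda)$. It contains no $x\in E(\bar\lambda)\setminus S(\bar\lambda)$. Indeed, in Theorem 2, formula (1) excludes $x$ from $\operatorname{limsup}S$. In Theorem 1, formula (1) with $V=\{x\}$ excludes $x$ from $\operatorname{limsup}^*S\supset\operatorname{limsupo}S$. □

**Theorem 3** *Let $X$ be Hausdorff, and assume* (i) *and* (ii) *of Theorem 2. If $E$ is usc at $\bar\lambda$ and $E(\bar\lambda)$ is compact, then $S$ is usc and closed at $\bar\lambda$.*

*Proof* Let $U\supset S(\bar\lambda)$ be open, and put
$$A=\{(\lambda,x):x\in U\text{ or }x\notin S(\lambda)\}.$$
For $x\in E(\bar\lambda)$, the point $(\bar\lambda,x)$ is interior to $A$. This is clear if $x\in U$, and it follows from (1) otherwise. Lemma 1(ii) with $K=E$ now gives $S(\lambda)\subset U$ for $\lambda$ near $\bar\lambda$.

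A point outside the compact set $E(\bar\lambda)$ is separated from that set by disjoint open sets. As $E$ is usc, the point is not in $\operatorname{limsup}E$. So $E$ is closed at $\bar\lambda$, and Theorem 2 shows that $S$ is too. □

The first paragraph of this proof is a pointwise form of Berge's result on intersecting a closed map with a compact-valued usc map [5].

## 4 Lower Semicontinuity of the Solution Map

**Theorem 4** *Suppose that*

(i) *$K_2$ is usc and compact-valued in $E(\bar\lambda)\times\{\bar\lambda\}$;*

(ii) *$F$ has the 0-inclusion complement property in $E(\bar\lambda)\times D\times\{\bar\lambda\}$.*

*Then inner openness and lower semicontinuity at $\bar\lambda$ each pass from $E$ to $S$.*

**Theorem 5** *Suppose that, for every $x\in E(\bar\lambda)$,*

(i) *$K_2(x,\cdot)$ is usc and compact-valued at $\bar\lambda$;*

(ii) *$F(x,\cdot,\cdot)$ has the 0-inclusion complement property in $D\times\{\bar\lambda\}$.*

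*Then star-inner semicontinuity at $\bar\lambda$ passes from $E$ to $S$.*

*Proof of Theorems 4 and 5* Let $x\in S(\bar\lambda)$ and take $V$ as in (2). Each assertion below holds for $\lambda$ near $\bar\lambda$.

- If $E$ is inner open, then $E(\lambda)$ contains a fixed $W\in\mathcal N(x)$, so $S(\lambda)\supset W\cap V$.
- If $E$ is lsc and $U\in\mathcal N(x)$ is given, then $E(\lambda)$ meets $U\cap V$, so $S(\lambda)$ does too.
- In Theorem 5, we have $V=\{x\}$ and $x\in E(\lambda)$, so $x\in S(\lambda)$. □

For the next theorem, let $X$ be a topological vector space. A set-valued map $G$ into $X$ is *concave* in a convex set if, for $x_0,x_1$ in that set and $t\in[0,1]$,
$$G((1-t)x_0+tx_1)\subset(1-t)G(x_0)+tG(x_1).$$
A map $H:X\times X\to2^Z$ is *generalized 0-convex* in $B\subset X\times X$ if, for $b_0,b_1\in B$ and $t\in(0,1)$,
$$0\in H(b_0),\quad 0\in\operatorname{int}H(b_1)\quad\Longrightarrow\quad0\in\operatorname{int}H((1-t)b_0+tb_1).$$
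Let $\widetilde S(\lambda)\subset S(\lambda)$ be the solution set of $(\mathrm{QVIP}_\lambda)$ with $\operatorname{int}F$ in place of $F$.

**Theorem 6** *Let $X$ be a topological vector space and $\widetilde S(\bar\lambda)\neq\emptyset$. Then $S$ is lsc at $\bar\lambda$, provided that*

(i) *$K_2$ is usc and compact-valued in $E(\bar\lambda)\times\{\bar\lambda\}$, and $K_2(\cdot,\bar\lambda)$ is concave in $E(\bar\lambda)$;*

(ii) *$\operatorname{int}F$ has the 0-inclusion complement property in $E(\bar\lambda)\times D\times\{\bar\lambda\}$;*

(iii) *$E$ is lsc at $\bar\lambda$ and $E(\bar\lambda)$ is convex;*

(iv) *$F(\cdot,\cdot,\bar\lambda)$ is generalized 0-convex in $E(\bar\lambda)\times D$.*

*Proof* Let $U$ be an open set containing some $x_0\in S(\bar\lambda)$. Choose $x_1\in\widetilde S(\bar\lambda)$ and $t\in(0,1)$ so small that $x_t=(1-t)x_0+tx_1\in U$. By (iii), $x_t\in E(\bar\lambda)$. By (i), each $y\in K_2(x_t,\bar\lambda)$ equals $(1-t)y_0+ty_1$ with $y_i\in K_2(x_i,\bar\lambda)$, so (iv) gives $0\in\operatorname{int}F(x_t,y,\bar\lambda)$.

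Thus $U$ meets $\widetilde S(\bar\lambda)$. By Theorem 4 applied to $\operatorname{int}F$, it meets $\widetilde S(\lambda)\subset S(\lambda)$ for $\lambda$ near $\bar\lambda$. □

*Remark 1* The definition of generalized 0-convexity printed in [1] moves only the second argument. However, the proof of Theorem 6 and Example 22 there use the joint condition above. The following data, from [1, Example 21], show that the theorem is false under the one-variable condition.

*Example 1* Take $X=Z=\mathbb R$, $\Lambda=[0,1]$, $\bar\lambda=0$, $K_1(x,\lambda)=K_2(x,\lambda)=[\lambda,\lambda+3]$ and
$$F(x,y,\lambda)=(-\infty,x-\lambda-1]\cup[x,+\infty).$$
Assumptions (i)–(iii) hold, and $\widetilde S(\lambda)=(\lambda+1,\lambda+3]$ is nonempty. The one-variable condition holds because $F$ does not depend on $y$. Yet $S(0)=\{0\}\cup[1,3]$ and $S(\lambda)=[\lambda+1,\lambda+3]$ for $\lambda>0$, so $S$ is not lsc at $0$.

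*Remark 2* We have not used the standing assumption of [1] that $S(\lambda)$ and $E(\lambda)$ are nonempty near $\bar\lambda$. The Hausdorff property is used only for closedness in Theorem 3. Theorem 6 needs $\widetilde S$ to be nonempty only at $\bar\lambda$.

## 5 A Particular Case: The Scalar Problem without Ekeland's Principle

Let $(X,d)$ be a metric space and $f:X\times X\times\Lambda\to\mathbb R$. Put $h(x,y,\lambda)=f(x,y,\lambda)+d(x,y)$ and
$$
\Sigma(\lambda)=\{x:h(x,y,\lambda)\ge0\ \ \forall y\in X\},\qquad
\hat\Sigma(\lambda)=\{x:h(x,y,\lambda)>0\ \ \forall y\ne x\}.
$$

Under a triangle inequality, minimizing $h(x,\cdot,\lambda)$ produces an equilibrium. We claim no novelty for this observation; see [9, 10] for existence results in the same spirit. The point here is that a suitable choice of $x$ also locates the equilibrium.

**Theorem 7** *Let $X$ be compact and $N\in\mathcal N(\bar\lambda)$. Then $\Sigma$ is lsc at $\bar\lambda$, provided that*

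(i) *$f(x,x,\lambda)=0$ and $f(x,z,\lambda)\le f(x,y,\lambda)+f(y,z,\lambda)$ for all $x,y,z\in X$ and $\lambda\in N$;*

(ii) *for each $x\in\hat\Sigma(\bar\lambda)$, the real functions $f(x,\cdot,\lambda)$, $\lambda\in N$, are lower semicontinuous, and $f(x,\cdot,\cdot)$ is lower semicontinuous in $X\times\{\bar\lambda\}$;*

(iii) *$\Sigma(\bar\lambda)\subset\operatorname{cl}\hat\Sigma(\bar\lambda)$.*

These assumptions all follow from those of [1, Theorem 7].

*Proof* Let $U$ be an open set meeting $\Sigma(\bar\lambda)$. By (iii), there is $x\in U\cap\hat\Sigma(\bar\lambda)$. For $\lambda\in N$, let $x_\lambda$ minimize the lower semicontinuous function $h(x,\cdot,\lambda)$ on the compact space $X$. Since $h$ satisfies the triangle inequality,
$$h(x_\lambda,y,\lambda)\ge h(x,y,\lambda)-h(x,x_\lambda,\lambda)\ge0\qquad\text{for all }y\in X.$$
Hence $x_\lambda\in\Sigma(\lambda)$.

The function $h(x,\cdot,\bar\lambda)$ is positive on the compact set $X\setminus U$. By (ii), Lemma 1(ii) applies to the constant map $K\equiv X\setminus U$ and $A=\{(\lambda,y):h(x,y,\lambda)>0\}$. So $h(x,\cdot,\lambda)$ is positive on $X\setminus U$ for $\lambda$ near $\bar\lambda$. But $h(x,x_\lambda,\lambda)\le h(x,x,\lambda)=0$, and therefore $x_\lambda\in U$ for these $\lambda$. □
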